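# A Global Convergence Theory for Sequential Linear Programming without Continuous Differentiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $f:\mathbb R^n\to\mathbb R$ subject to $h(x)=0$, where $h:\mathbb R^n\to\mathbb R^m$ is continuous. We give a sequential linear programming algorithm that uses function values only and solves at most one linear program per iteration, to a fixed relative accuracy. From any starting point, an accumulation point $x_*$ of the iterates is a Karush-Kuhn-Tucker point under two assumptions: $f$ and $h$ are differentiable at $x_*$, and the consistency condition $\|\nabla h(x_*)h(x)\|\ge\nu\|h(x)\|$ holds for some $\nu>0$ and all $x$ near $x_*$. We assume neither Lipschitz continuity, nor differentiability at any other point, nor independent constraint gradients, nor bounded iterates. At a feasible point near which $h$ is continuously differentiable, consistency is equivalent to the local error bound. Without that smoothness, the error bound cannot replace consistency for any deterministic method that uses function values and is asymptotically feasible from feasible starting points. Our restoration step has a worst-case cost exponential in $m$, and we show that deterministic methods using function values cannot avoid this.

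**Key Words:** Sequential Linear Programming, Global Convergence, Equality Constraints, Consistency, Error Bound, Pointwise Differentiability, Brouwer Fixed Point Theorem.

**Subject Classifications:** 65K05, 90C30, 90C56

## 1. Introduction

The subject of this paper is the problem

$$(1.1)\qquad (EQCP)\equiv\begin{cases}\text{minimize}& f(x)\\ \text{subject to}& h(x)=0,\end{cases}$$

where $f:\mathbb R^n\to\mathbb R$ is arbitrary and $h:\mathbb R^n\to\mathbb R^m$ is continuous. We ask how little smoothness and regularity are needed for an accumulation point of a sequential linear programming method to be a Karush-Kuhn-Tucker (KKT) point.

El Hallabi [6, Theorem 5.4] states that every accumulation point of his algorithm SLPIHA is a KKT point under four hypotheses: the data are continuously differentiable, the linearized constraints are consistent at the iterates, $\nabla h\ne0$ at the accumulation points, and the subproblem tolerances tend to zero. These hypotheses are not sufficient, as Example 2.1 shows.

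For smooth data, stationarity of all accumulation points is proved in Karas, Oening and Ribeiro [11] for a filter method. Facchinei, Kungurtsev, Lampariello and Scutari [7] prove it for bounded sequences, with an extended Mangasarian-Fromovitz condition at every accumulation point. Andreani, Haeser, Prado and Secchin [1] treat a safeguarded augmented Lagrangian method. For locally Lipschitz constraint gradients, they show that the local error bound is the weakest constraint qualification that keeps its multipliers bounded, and that it is equivalent to a Polyak-Łojasiewicz inequality. Kanzow and Krüger [10] use that inequality with continuously differentiable constraints and a locally Lipschitz term in the objective, and obtain M-stationarity.

For nonsmooth data, Audet and Dennis [4] obtain Clarke stationarity. At a point of differentiability, both M-stationarity and Clarke stationarity can be weaker than the KKT conditions; see Example 2.2, and Audet [2] for related examples. The covering step of Audet, Bouchet and Bourdin [3] yields local minimizers, but it samples an $n$-dimensional ball densely and relies on a feasible set with interior points.

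The multiplier rule itself needs much less smoothness than these convergence theorems. Halkin [8] proved it when $f$ and $h$ are differentiable at the minimizer only and $h$ is continuous nearby. We prove a global convergence theorem at this level of smoothness. It allows dependent constraint gradients, and for smooth data its qualification is exactly the error bound. To our knowledge, no earlier convergence theorem for (EQCP) gives the KKT conditions from differentiability at the accumulation point alone.

Several ingredients are borrowed. Inexact linear programs in the $\ell_\infty$-norm, and consistency as a substitute for regularity, come from [6]. Linear programs built from function values go back to Powell [13]. Corrections with a frozen Jacobian are used by Kiessling et al. [12]. The appeal to Brouwer's theorem is Halkin's. We combine these with a rule that tries every radius and every rank near each accumulation point, and with a list of past steps, each of which is kept until an evaluation refutes it.

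Section 2 introduces the consistency condition. Section 3 shows how a linear program detects a nonstationary point. The algorithm is stated in Section 4, and its global convergence is proved in Section 5. Section 6 treats the cost of restoration and the role of the error bound. Section 7 contains final remarks.

## 2. Consistency of the Linearized Constraints

Norms without a subscript are Euclidean or spectral, and differentiability is in the sense of Fréchet. The columns of the $n\times m$ matrix $\nabla h(x)$ are the constraint gradients, and $\mathcal F=h^{-1}(0)$. A KKT point is a point $x_*\in\mathcal F$ with $\nabla f(x_*)+\nabla h(x_*)\lambda=0$ for some $\lambda$.

**DEFINITION 2.1.** *Let $h$ be differentiable at $x_*$. The constraints are* consistent at $x_*$ *if there is $\nu>0$ such that*

$$(2.1)\qquad \|\nabla h(x_*)h(x)\|\ge\nu\|h(x)\|\quad\text{for all }x\text{ near }x_*.$$

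This is the Polyak-Łojasiewicz inequality of [1] with the gradient frozen at $x_*$. To explain the name, let $P$ be the orthogonal projector onto the range of $\nabla h(x_*)^T$. The seminorms $\|\nabla h(x_*)w\|$ and $\|Pw\|$ are equivalent. Hence (2.1) holds if and only if, for some $\eta<1$,

$$(2.2)\qquad \min_s\|h(x)+\nabla h(x_*)^Ts\|\le\eta\|h(x)\|\quad\text{for all }x\text{ near }x_*.$$

**PROPOSITION 2.1.** *Let $h$ be differentiable at $x_*$.*

*(i) If $\nabla h(x_*)$ has rank $m$, or if $\nabla h(x_*)h(x_*)\neq0$, then (2.1) holds.*

*(ii) Let $x_*\in\mathcal F$ and $h(x)=M(x)c(x)$ near $x_*$. Assume that $c$ is differentiable at $x_*$ with independent gradients there, and that the matrix $M$ is continuous at $x_*$ with $M(x_*)$ injective. Then (2.1) holds.*

*(iii) Let $x_*\in\mathcal F$, and let $h$ be continuously differentiable near $x_*$. Then (2.1) is equivalent to the error bound: for some $\kappa>0$,*

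$$(2.3)\qquad \operatorname{dist}(x,\mathcal F)\le\kappa\|h(x)\|\quad\text{for all }x\text{ near }x_*.$$

*Proof.* Part (i) follows from the injectivity of $\nabla h(x_*)$ in the first case, and from the continuity of $h$ at $x_*$ in the second.

In (ii) we have $c(x_*)=0$, so that $\nabla h(x_*)h(x)=\nabla c(x_*)M(x_*)^TM(x)c(x)$. The matrix multiplying $c(x)$ tends to an injective matrix as $x\to x_*$. Since $\|h(x)\|=O(\|c(x)\|)$, we obtain (2.1).

For (iii), assume (2.3), and let $y$ be a point of $\mathcal F$ nearest to $x$. As $x\to x_*$,

$$h(x)+\nabla h(x_*)^T(y-x)=o(\|y-x\|)=o(\|h(x)\|),$$

which gives (2.2). Conversely, assume (2.1). If $\nabla h(x_*)=0$, then $h$ vanishes near $x_*$ and (2.3) holds. Otherwise let the columns of $W$ be an orthonormal basis of the range of $\nabla h(x_*)^T$. The map $W^Th$ has a surjective derivative at $x_*$, so it satisfies the error bound by the Lyusternik-Graves theorem [5]. By (2.1), its zeros near $x_*$ belong to $\mathcal F$. This gives (2.3). □

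Consistency at the iterates, which is the hypothesis of [6], cannot take the place of (2.1).

**EXAMPLE 2.1.** We use the notation of [6]. Put $b=\min(1,1/\Delta_{\max})$ and

$$f(x)=(x_2-1)^2,\qquad h(x)=(x_1,\;b\,x_1x_2).$$

Start SLPIHA at $(1,0)$. At a point $(a,0)$ with $0<a\le1$, the Jacobian is $\operatorname{diag}(1,ba)$. With $\omega_k=ba$, the translation parameter is

$$\alpha_k=b\Delta_k/\sqrt2\in[\,b\Delta_{\min}/\sqrt2,\;1/\sqrt2\,].$$

The only feasible step of the subproblem is $(-\alpha_ka,0)$. Its actual and predicted reductions are equal and negative, so the unit steplength is accepted. The iterates therefore converge to the origin without reaching it.

All four hypotheses of [6] hold. However, $\nabla f(0)=(0,-2)$, while the range of $\nabla h(0)$ is spanned by $(1,0)$, so the origin is not a KKT point. The proof in [6] breaks down at its inequality (5.4), because the smallest positive singular value can tend to zero when the rank drops.

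By Proposition 2.1(ii), the constraints of this example satisfy (2.1) at the origin. Thus the algorithm has to be changed as well as the hypothesis. The next example shows that exact gradients can be misleading when they are not continuous.

**EXAMPLE 2.2.** Let $\varphi(0,0)=0$ and, elsewhere,

$$\varphi(a,b)=a^2+\frac{b^3}{a^4+b^2}=a^2+b-\frac{a^4b}{a^4+b^2}.$$

The last fraction is at most $a^2/2$ in absolute value. Hence $\varphi$ is differentiable everywhere, with $\nabla\varphi(0,0)=(0,1)$. Its gradient is locally bounded, and $\nabla\varphi(a,0)=(2a,0)$ for $a\neq0$.

Minimize $x_3$ subject to $x_3-\varphi(x_1,x_2)=0$. The origin is not a KKT point. It does satisfy the multiplier rule with limiting or Clarke subgradients, since $\nabla\varphi(a,0)\to0$. On the set $\{x_2=0,\ x_1\ne0\}$, all values and gradients agree with those of the smooth problem with constraint $x_3-x_1^2=0$, whose solution is the origin. A first-order method that converges to that solution, with all its evaluations in this set, therefore converges to a non-KKT point of the present problem.

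## 3. Detection of Nonstationary Points of Problem EQCP

Fix a point $x$, a radius $0<\Delta\le1$, and an integer $0\le p\le\min(m,n)$. From the *stencil points* $x\pm\Delta e_i$, form $g\in\mathbb R^n$ and $J\in\mathbb R^{m\times n}$ by

$$g_i=\frac{f(x+\Delta e_i)-f(x-\Delta e_i)}{2\Delta},\qquad Je_i=\frac{h(x+\Delta e_i)-h(x-\Delta e_i)}{2\Delta}.$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $J$, continued by zeros. Put $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$. Let the columns of $U$ and $V$ be corresponding orthonormal left and right singular vectors, so that $U^TJV=\Sigma$. These matrices are empty if $p=0$. The reduced linear programming subproblem is

$$(3.1)\qquad (RLPS)\equiv\begin{cases}\text{minimize}& g^Ts\\ \text{subject to}& U^T(h(x)+Js)=0,\quad\|s\|_\infty\le\Delta.\end{cases}$$

We call $(x,\Delta,p)$ *admissible* if (RLPS) is feasible, its optimal value $v$ is negative, and either $p=0$ or $\sigma_p\ge\sqrt\Delta$. For a fixed $\beta\in(0,1]$, a *$\beta$-solution* is a feasible $s$ with $g^Ts\le\beta v$.

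Given an admissible triple and a $\beta$-solution $s$, put

$$(3.2)\qquad Pred=-g^Ts,\qquad \ell=f(x)-\tfrac12Pred,\qquad R=\frac{Pred}{4\|g\|}.$$

On the ball $B=\{y\in\mathbb R^p:\|y\|\le R\}$ define

$$(3.3)\qquad z(y)=x+s+Vy,\qquad T(y)=y-\Sigma^{-1}U^Th(z(y)).$$

We call these data a *cell*, and $\ell$ its *level*. Since $Pred\le\sqrt n\,\Delta\|g\|$, we have $R\le\sqrt n\,\Delta/4$ and $\|z(y)-x\|\le\frac54\sqrt n\,\Delta$.

**DEFINITION 3.1.** *A point $y\in B$* passes *if*

$$(3.4)\qquad f(z(y))\le\ell,\qquad\|T(y)\|\le R,\qquad\Delta\|h(z(y))\|\le\|U^Th(z(y))\|.$$

*The cell is* sound *if every point of $B$ passes.*

One evaluation of $(f,h)$ decides whether a point passes. Near a consistent feasible point that is not stationary, small cells of the right rank are sound.

**PROPOSITION 3.1.** *Let $f$ and $h$ be differentiable at $x_*\in\mathcal F$. Assume that (2.1) holds and that $x_*$ is not a KKT point. Put $p=\operatorname{rank}\nabla h(x_*)$. Then there is $\Delta_*\in(0,1]$ such that, whenever*

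$$0<\Delta\le\Delta_*\quad\text{and}\quad\|x-x_*\|\le2\Delta^2,$$

*the triple $(x,\Delta,p)$ is admissible, and every cell obtained from it is sound and has level $\ell<f(x_*)$.*

*Proof.* Write $g_*=\nabla f(x_*)$ and $J_*=\nabla h(x_*)^T$. The estimates below hold as $\Delta\to0$, uniformly in $x$, in the choice of singular vectors, and in $s$ and $y$.

Every point $z$ that we use satisfies $\|z-x_*\|\le(2\sqrt n+2)\Delta$. For such points, differentiability at $x_*$ gives

$$f(z)=f(x_*)+g_*^T(z-x_*)+o(\Delta),\qquad h(z)=J_*(z-x_*)+o(\Delta).$$

Applying this to the stencil points and to $x$, we obtain

$$(3.5)\qquad g=g_*+o(1),\quad J=J_*+o(1),\quad f(x)=f(x_*)+o(\Delta),\quad h(x)=o(\Delta).$$

Consequently

$$(3.6)\qquad f(z)=f(x)+g^T(z-x)+o(\Delta),\qquad h(z)=h(x)+J(z-x)+o(\Delta).$$

Singular values depend continuously on the matrix, and $J_*$ has rank $p$. Hence $\sigma_{p+1}=o(1)$, and $\sigma_p$ is bounded away from zero if $p\ge1$. In particular, the requirement on $\sigma_p$ is met for small $\Delta$, and

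$$(3.7)\qquad\|\Sigma^{-1}\|=O(1),\qquad U\Sigma V^T=J_*+o(1).$$

Because $x_*$ is not a KKT point, there is $d$ with $J_*d=0$, $\|d\|_\infty=\frac12$ and $g_*^Td=-2a<0$. The vector

$$\bar s=\Delta d-V\Sigma^{-1}U^T\big(h(x)+\Delta Jd\big)$$

satisfies the equations of (RLPS). By (3.5) and (3.7), $\bar s=\Delta d+o(\Delta)$. For small $\Delta$ it is therefore feasible, with $g^T\bar s\le-a\Delta$. Thus the triple is admissible, and every $\beta$-solution satisfies

$$(3.8)\qquad Pred\ge\beta a\Delta,\qquad R\ge\frac{\beta a\Delta}{8\|g_*\|}.$$

From (3.5) and (3.8) we get $\ell=f(x_*)-\frac12Pred+o(\Delta)<f(x_*)$.

It remains to check (3.4) for $y\in B$ and $z=z(y)$. First, by (3.6) and (3.8),

$$f(z)\le f(x)-Pred+\|g\|R+o(\Delta)=\ell-\tfrac14Pred+o(\Delta)\le\ell.$$

Second, (3.6) and the feasibility of $s$ give $U^Th(z)=\Sigma y+o(\Delta)$. Hence $T(y)=o(\Delta)$, and $\|T(y)\|\le R$ by (3.8). Third, (2.1) and (3.7) give

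$$\tfrac{\nu}{2}\|h(z)\|\le\|V\Sigma U^Th(z)\|\le(\|J_*\|+1)\|U^Th(z)\|.$$

This implies the last inequality in (3.4) for small $\Delta$. □

## 4. Sequential Linear Programming Restoration Algorithm

We now describe how a cell is examined, and then state the algorithm (SLPRA).

**Restoration within a cell.**
The procedure receives a cell and a tolerance $r>0$. It takes trial points alternately from two sequences. The first is the chord iteration $0,T(0),T(T(0)),\dots$. The second runs through the finite grids

$$G_i=B\cap(2^{-i}R)\,\mathbb Z^p,\qquad i=0,1,2,\dots,$$

in this order. Each trial point $y$ is treated as follows.

- If $y$ does not pass, the procedure stops and *rejects* the cell.
- If $y$ passes and $\|h(z(y))\|\le r$, it stops and *returns* $z(y)$.
- Otherwise it moves to the next trial point.

The second test in (3.4) keeps the chord iterates in $B$. Rounding toward zero shows that every point of $B$ lies within $\sqrt p\,2^{-i}R$ of $G_i$.

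**LEMMA 4.1.** *If $h$ is continuous, the procedure stops after finitely many trial points. It never rejects a sound cell.*

*Proof.* The second assertion is immediate. Suppose that the procedure does not stop. Then the last two inequalities of (3.4) hold on a dense subset of $B$, and by continuity on all of $B$. Thus $T$ maps $B$ continuously into itself, and Brouwer's theorem gives a fixed point $y_*$. (For $p=0$, the ball is a single point.)

At this point $U^Th(z(y_*))=0$, so the last inequality of (3.4) yields $h(z(y_*))=0$. Grid points close to $y_*$ then satisfy $\|h(z(y))\|\le r$, and the procedure stops. This is a contradiction. □

**Choice of the radius and the rank.**
Let $0<\Delta_{\max}\le1$ and $\Delta_j=2^{-j}\Delta_{\max}$. Order the pairs $(j,p)$, where $j\ge0$ and $0\le p\le\min(m,n)$, lexicographically. At iteration $k$, a pair $(j,p)$ is *used* if it was selected at some iteration $l<k$ with $\|x_l-x_k\|\le\Delta_j^2$. At most $k$ pairs are used, so there is a first unused pair.

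**Definition of the algorithm SLPRA.**
Choose $x_0\in\mathbb R^n$, $\beta\in(0,1]$, and positive tolerances $r_k\to0$. Let $\mathcal L$ be an empty list of cells. Iteration $k=0,1,\dots$ consists of the following steps.

**STEP 1.** Select the first unused pair $(j,p)$.

**STEP 2.** Evaluate $f$ and $h$ at the stencil points $x_k\pm\Delta_je_i$, and form (RLPS).

**STEP 3.** If $(x_k,\Delta_j,p)$ is admissible, compute a $\beta$-solution and add its cell to $\mathcal L$.

**STEP 4.** While $\mathcal L$ is not empty, apply the restoration procedure with tolerance $r_k$ to a cell of lowest level.

- If the cell is rejected, delete it from $\mathcal L$.
- If a point is returned, take that point as $x_{k+1}$, keep the cell in $\mathcal L$, and end the iteration.

**STEP 5.** If $\mathcal L$ is empty, let $x_{k+1}$ minimize $\|h\|$ over $x_0$ and all stencil points generated so far. Break ties in favor of the earliest point.

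No penalty parameter is needed, and the accuracy $\beta$ is never tightened.

## 5. Global Convergence

We use the following hypotheses. The last two concern one accumulation point $x_*$ only.

**H.1)** The function $h$ is continuous on $\mathbb R^n$.

**H.2)** The functions $f$ and $h$ are differentiable at $x_*$.

**H.3)** The constraints are consistent at $x_*$, in the sense of (2.1).

Hypothesis H.1 is in force throughout this section. By Lemma 4.1 and the finiteness of $\mathcal L$, every iteration ends, so the sequence $\{x_k\}$ is well defined. We begin with bounds on the iterates.

**PROPOSITION 5.1.** *For all $k$ we have $\|h(x_{k+1})\|\le\max(\|h(x_0)\|,r_k)$. If $x_0\in\mathcal F$, then $h(x_k)\to0$ and $f(x_k)\le f(x_0)$ for all $k$.*

*Proof.* The first inequality follows from STEPS 4 and 5. If $x_0\in\mathcal F$, then STEP 5 can only produce $x_0$. A point produced by STEP 4 satisfies $f(x_{k+1})\le\ell<f(x_l)$, where $l\le k$ is the iteration that created the cell. Induction completes the proof. □

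In particular, accumulation points exist if $\|h\|$ has bounded level sets, or if $x_0$ is feasible and $f$ has bounded level sets.

The next lemma shows that every radius and every rank is tried close to every accumulation point, however rarely the sequence returns there.

**LEMMA 5.1.** *Let $x_*$ be an accumulation point of $\{x_k\}$. For each pair $(j,p)$ there is an iteration $l$ that selects $(j,p)$ and satisfies $\|x_l-x_*\|\le2\Delta_j^2$.*

*Proof.* The closed ball of radius $\Delta_j^2$ about $x_*$ contains $x_k$ for infinitely many $k$. Iterates at which a given pair $(j',p')$ is selected are more than $\Delta_{j'}^2$ apart, so only finitely many of them lie in this ball. Moreover, only finitely many pairs precede $(j,p)$.

Hence there is an iteration $k$, with $x_k$ in the ball, that selects a pair later than $(j,p)$. At that iteration $(j,p)$ is used. It was therefore selected at some iteration $l<k$ with $\|x_l-x_k\|\le\Delta_j^2$. □

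**LEMMA 5.2.** *If $h$ is differentiable at an accumulation point $x_*$, then $\nabla h(x_*)h(x_*)=0$.*

*Proof.* We may assume that $h(x_*)\ne0$. Since $r_k\to0$, all but finitely many terms of a subsequence converging to $x_*$ are produced by STEP 5. Put $\psi=\|h\|^2$. It follows that $\psi(x_*)\le\psi(w)$ for every stencil point $w$ of the whole run.

For each $j$, Lemma 5.1 supplies stencil points $x_l\pm\Delta_je_i$ with $\|x_l-x_*\|\le2\Delta_j^2$. Therefore

$$0\le\psi(x_l\pm\Delta_je_i)-\psi(x_*)=\pm\Delta_j\,\partial_i\psi(x_*)+o(\Delta_j).$$

Dividing by $\Delta_j$ and letting $j\to\infty$, we get $\nabla\psi(x_*)=2\nabla h(x_*)h(x_*)=0$. □

The following property plays the part of the local uniform decrease in [6]. The decrease that it gives is permanent, wherever the later iterates go.

**LEMMA 5.3.** *(Permanent Decrease). If a sound cell of level $\ell$ is added at iteration $l$, then*

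$$(5.1)\qquad f(x_{k+1})\le\ell\quad\text{and}\quad\|h(x_{k+1})\|\le r_k\qquad\text{for all }k\ge l.$$

*Proof.* By Lemma 4.1 the cell is never deleted. Hence every iteration $k\ge l$ ends in STEP 4, with a cell of level at most $\ell$. The returned point satisfies the first test in (3.4) for that cell, and it meets the tolerance $r_k$. □

We can now prove the main result.

**THEOREM 5.1.** *Let $f:\mathbb R^n\to\mathbb R$ be arbitrary, let $h:\mathbb R^n\to\mathbb R^m$ be continuous, and let $\{x_k\}$ be generated by SLPRA from any starting point. Let $x_*$ be an accumulation point such that*

*H.2) $f$ and $h$ are differentiable at $x_*$, and*

*H.3) $\|\nabla h(x_*)h(x)\|\ge\nu\|h(x)\|$ for some $\nu>0$ and all $x$ near $x_*$.*

*Then $x_*$ is a Karush-Kuhn-Tucker point of (EQCP).*

*Proof.* Lemma 5.2 and H.3 at $x=x_*$ give $h(x_*)=0$. Suppose that $x_*$ is not a KKT point. Take $p$ and $\Delta_*$ from Proposition 3.1, and choose $j$ with $\Delta_j\le\Delta_*$.

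By Lemma 5.1, the pair $(j,p)$ is selected at an iteration $l$ with $\|x_l-x_*\|\le2\Delta_j^2$. By Proposition 3.1, that iteration adds a sound cell of level $\ell<f(x_*)$. Lemma 5.3 then gives $f(x_k)\le\ell$ for all $k>l$.

Since $f$ is differentiable at $x_*$, it is continuous there. Passing to the limit along a subsequence converging to $x_*$, we get $f(x_*)\le\ell$, which is a contradiction. □

**COROLLARY 5.1.** *Assume H.1, and let H.2 hold at an accumulation point $x_*$.*

*(i) Either $x_*$ is an infeasible stationary point of $\|h\|^2$, or it is a feasible Fritz John point.*

*(ii) If the constraint gradients are independent at $x_*$, then $x_*$ is a KKT point.*

*(iii) If $x_*$ is feasible, $h$ is continuously differentiable near $x_*$, and the error bound (2.3) holds, then $x_*$ is a KKT point.*

*Proof.* Parts (ii) and (iii) follow from Theorem 5.1 and Proposition 2.1. Part (i) follows from Lemma 5.2 and part (ii), because a feasible point with dependent constraint gradients is a Fritz John point. □

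**REMARK 5.1.** When $\mathcal L$ is not empty, the proofs allow STEP 4 to accept any point $z$ such that $\|h(z)\|\le r_k$ and $f(z)$ does not exceed the lowest level in $\mathcal L$. Such a point may be proposed by any other solver, and Theorem 5.1 remains valid.

## 6. Cost of Restoration and Limits of the Theory

Apart from restoration, an iteration needs $O(n)$ evaluations, one singular value decomposition and at most one linear program. The first $K$ iterations call the restoration procedure at most $2K$ times, since each iteration adds at most one cell and returns at most one point. A call with $p=0$ needs one evaluation.

**PROPOSITION 6.1.** *Consider a cell with $p\ge1$ obtained from $(x,\Delta,p)$.*

*(i) If $h$ is Lipschitz on $z(B)$, the procedure uses $O(r^{-p})$ trial points as $r\to0$, with a constant depending on the cell.*

*(ii) If $\nabla h$ is $L$-Lipschitz on the ball of radius $2\sqrt n\,\Delta$ about $x$, and $16nL^2\Delta\le1$, the procedure uses at most $3+2\max\{0,\log_2(\sqrt n\,\sigma_1/r)\}$ trial points.*

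*Proof.* If a trial point $y$ does not stop the procedure, then (3.3) and (3.4) give

$$(6.1)\qquad r<\|h(z(y))\|\le\frac{\sigma_1}{\Delta}\|y-T(y)\|.$$

(i) Let $\Lambda$ be a Lipschitz constant of $T$. Suppose that all of $G_i$ has been examined without stopping, and put $\delta=\sqrt p\,2^{-i}R$. Then $\|T\|\le R+\Lambda\delta$ on $B$.

The composition of $T$ with the projection onto $B$ has a fixed point $y_*$, and $\|y_*-T(y_*)\|\le\Lambda\delta$. A point $y\in G_i$ within $\delta$ of $y_*$ thus satisfies $\|y-T(y)\|\le(2\Lambda+1)\delta$. By (6.1), $2^i=O(1/r)$. Since $G_i$ has at most $(2^{i+1}+1)^p$ points, the assertion follows.

(ii) We have $\|J-\nabla h(x)^T\|\le\frac12\sqrt n\,L\Delta$. Hence $\|J-\nabla h(z(y))^T\|\le2\sqrt n\,L\Delta$ on $B$. Since $\sigma_p\ge\sqrt\Delta$, the derivative

$$T'(y)=\Sigma^{-1}U^T\big(J-\nabla h(z(y))^T\big)V$$

has norm at most $2L\sqrt{n\Delta}\le\frac12$. As long as the procedure continues, the $q$-th chord iterate therefore satisfies $\|y-T(y)\|\le2^{-q}R$. By (6.1), it can fail to stop the procedure only if $2^q<\sqrt n\,\sigma_1/r$. This iterate is trial point number $2q+1$. □

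Thus, if $\nabla h$ is Lipschitz on $\mathbb R^n$ and $\Delta_{\max}$ is small enough, every call has logarithmic cost. For constraints that are only Lipschitz, the exponent in (i) is at most $m$, whatever the value of $n$.

An exponent growing with $m$ is unavoidable. We use the following consequence of the lower bound of Hirsch, Papadimitriou and Vavasis [9]. For each $m\ge3$ there are $M,c>0$ with this property. For all small $\epsilon$, any deterministic method that uses values of an $M$-Lipschitz map $G:[-1,1]^m\to[-1,1]^m$ needs, in the worst case, at least $c\,\epsilon^{-(m-2)}$ values to find $\xi$ with $\|\xi-G(\xi)\|_\infty\le\epsilon$.

**PROPOSITION 6.2.** *Let $m\ge3$, $x=(y,t)\in\mathbb R^m\times\mathbb R$ and $f(x)=-t$. There is a family of uniformly locally Lipschitz constraint maps $h$ with the following properties.*

*(i) For each member, the origin is feasible, satisfies H.2 and H.3, and is not a KKT point. Every other feasible point has $t\ne0$.*

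*(ii) For all small $\epsilon$, any deterministic method using function values needs, on some member, at least $c\,\epsilon^{-(m-2)}$ evaluations to find a point with $t\neq0$ and $\|h(y,t)\|_\infty\le\epsilon t^2$.*

*Proof.* Let $\pi$ be the projection onto $[-1,1]^m$. For $G$ as above, put

$$h(y,t)=y-t^2G\big(\pi(y/t^2)\big)\quad(t\ne0),\qquad h(y,0)=y.$$

The map $(w,\tau)\mapsto\tau G(w/\tau)$ is Lipschitz on the cone $\|w\|_\infty\le\tau$, with a constant depending only on $M$ and $m$. The vector $t^2\pi(y/t^2)$ is $y$ clipped to $[-t^2,t^2]^m$. Hence $h$ is locally Lipschitz, uniformly in $G$.

Since $\|h(y,t)-y\|_\infty\le t^2$, the map $h$ is differentiable at the origin with Jacobian $[\,I\ \ 0\,]$. This proves (i).

If $t\neq0$ and $\|h(y,t)\|_\infty\le\epsilon t^2$, then $\xi=\pi(y/t^2)$ satisfies $\|\xi-G(\xi)\|_\infty\le\epsilon$, because $\pi$ is nonexpansive and fixes $G(\xi)$. One value of $h$ requires at most one value of $G$, so (ii) follows from [9]. □

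Any sequence with a feasible accumulation point other than the origin contains points as in (ii), for every $\epsilon>0$.

For smooth constraints, Proposition 2.1(iii) allows us to state H.3 as the error bound. The last result shows that this is impossible at the level of smoothness of Theorem 5.1, even with unlimited computational effort.

**THEOREM 6.1.** *Let $n=m=1$, $f(x)=x$ and $x_0=0$. Consider a deterministic method that uses finitely many function values per iteration. Assume that $h(x_k)\to0$ for every continuous $h$ with $0\le h(x)\le x^2$. Then, for some such $h$, the origin is an accumulation point of the iterates, satisfies H.2 and the error bound (2.3), and is not a KKT point.*

*Proof.* For every such $h$, the origin is feasible and $h'(0)=0$. Hence H.2 holds, and the origin is not a KKT point.

We construct continuous functions $h_1\ge h_2\ge\cdots$, starting from $h_1(x)=x^2$. Each is positive away from the origin and equals $x^2$ for large $|x|$. To every nonzero integer $i$ we attach a nonzero marker, initially $1/i$. Fix a sequence $i_1,i_2,\dots$ in which every nonzero integer occurs infinitely often.

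At stage $j$, the assumption forces the iterates for $h_j$ to converge to zero. Choose $k_j>k_{j-1}$, where $k_0=0$, such that $|x_{k_j}|\le1/j$. Let $Q_j$ be the finite set of points evaluated before $x_{k_j}$ is produced.

Let $a$ be the current marker of $i_j$, and put $e=h_j(a)>0$. Choose a nondegenerate closed interval $I\subset[a-e,a+e]$ that avoids $Q_j\cup\{0\}$ and on which $h_j\le2e$. Let $a'$ be its midpoint, and put

$$c_j(x)=\tfrac12e+\Lambda_j|x-a'|,$$

where $\Lambda_j\ge1$ is so large that $c_j\ge2e$ at the endpoints of $I$. Define $h_{j+1}=\min(h_j,c_j)$ on $I$ and $h_{j+1}=h_j$ elsewhere. Move the marker of $i_j$ to $a'$.

For a fixed $i$, the first value of $e$ is at most $i^{-2}$, and each later value is at most half the preceding one. Also $0\le h_j-h_{j+1}\le2e$. These bounds are summable over all stages, so $h_j$ converges uniformly to a continuous function $h$ with $0\le h(x)\le x^2$.

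By induction, the sets $Q_j$ increase, and $h=h_j$ on $Q_j$. The run for $h$ therefore contains all the points $x_{k_j}$, and it accumulates at the origin.

It remains to verify (2.3). The marker of $i$ converges to a zero $b_i$ of $h$, and $|b_i-1/i|\le2i^{-2}$. At stage $j$ we have $|b_{i_j}-a'|\le e$, whence

$$c_j(x)\ge\tfrac12|x-b_{i_j}|\ge\tfrac12\operatorname{dist}(x,\mathcal F).$$

For $0<|x|\le1$, take $i$ with the sign of $x$ and $|i|=\lceil1/|x|\rceil$. Then $|x-1/i|\le2i^{-2}$, so

$$\operatorname{dist}(x,\mathcal F)\le4i^{-2}\le4x^2.$$

Each value $h_j(x)$ equals either $x^2$ or $c_l(x)$ for some $l<j$. Hence $\operatorname{dist}(x,\mathcal F)\le4h_j(x)$ for $|x|\le1$. Letting $j\to\infty$ gives (2.3) with $\kappa=4$. □

## 7. Concluding Remarks

For continuous constraints, we have shown that an accumulation point of SLPRA is a KKT point whenever the data are differentiable and the constraints are consistent at that point. Compared with the statement in [6], continuous differentiability is reduced to differentiability at one point, consistency is imposed in the form (2.1), and the hypotheses on $\|\nabla h\|$ and on vanishing subproblem tolerances are removed. For smooth constraints the qualification is the error bound used in [1]. Theorem 6.1 shows that the error bound no longer suffices without that smoothness.

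The theorem concerns the iterates $x_k$, not the trial points, and it makes no claim at accumulation points where the data are not differentiable. The storage of the algorithm grows with the number of iterations, and we have not proved a rate of convergence. The treatment of inequality constraints under a comparable condition is left open.
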